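\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{rem}{Remark}

\title{Nonnegative matrix recovery from temporal aggregates\\ under deterministic reading schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
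Motivated by the way electricity meters are read, we study the recovery of a nonnegative rank-$k$ matrix of time series from temporal aggregates. We allow any fixed schedule with bounded gaps in which the individuals read at each date determine the $k$ factors. This includes staggered periodic readings, for which the rank constraint alone never identifies the matrix if $k\ge2$.

We show that nonnegativity can remove this ambiguity. Suppose that $k$ linearly independent series vanish with conditional probability bounded below, and that the cumulative matrix is far enough from rank $k-1$. Then, with high probability, the matrix is unique, stable, and computable to any precision in polynomial time, from as few as $k$ readings per period. For nondegenerate i.i.d.\ rows and $k\ge2$, with no assumption on zeros of the matrix, the aggregates asymptotically identify its nonnegative factorization if and only if complete data do. For such rows with Gaussian noise, when a fixed fraction of the meters is read at each date, the vanishing condition gives squared error $1/T+\sigma^2/n$ up to logarithms, for $T$ periods and $n$ individuals. Without it, periodic readings can force squared error of order $\sigma/\sqrt n$.
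\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) has been used for several years to reconstruct time series that are measured at a coarse scale. The main application is electricity metering. A system operator needs the consumption of each client in each period, but only knows the meter indices at a few dates. Mei et al.\ \cite{mei_agg,mei_side} proposed to fit a low-rank nonnegative matrix to the resulting temporal aggregates, with or without side information, and obtained good empirical results.

Their work leaves open whether the aggregates determine the matrix. The identifiability analysis in \cite{mei_side} assumes that every entry is observed. The question matters most for periodic readings, which that article describes as both closer to practice and harder than random readings. Low-rank recovery theory cannot answer it, because periodic readings are always fitted exactly by a continuum of rank-$k$ matrices when $k\ge2$.

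In this work, we answer the question for all \emph{regular} schedules. A schedule is regular if its gaps are bounded and the individuals read at each date determine the $k$ factors. No randomness, connectivity or expansion is asked of it. The randomness that we use is in the consumption.

The argument has two parts. Over a long horizon, nonnegativity forces every low-rank fit to have nearly the right row space. Over a short window, the error that remains is close to a small space of sequences determined by the schedule. Such sequences cannot anticipate the periods in which a factor vanishes, so a nonzero error must violate nonnegativity somewhere.

The rest of this section defines the model and reviews the literature. Section~\ref{sec:id} treats the uniqueness of the matrix (Theorem~\ref{th:matrix}) and of its factors (Theorem~\ref{th:factors}). Section~\ref{sec:algo} gives a polynomial-time algorithm under the hypotheses of Theorem~\ref{th:matrix}. Section~\ref{sec:noise} shows, for i.i.d.\ rows and Gaussian noise, that zeros change the rate of estimation.

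\subsection{General model definition}

The unknown matrix $V^*\in[0,1]^{T\times n}$ describes $n$ individuals over $T$ periods. Its rows $v^*_t$ lie in an unknown, non-random subspace $\cS\subseteq\R^n$ of dimension $k$. The \emph{cumulative matrix} $W^*$ has rows $w^*_t=v^*_1+\dots+v^*_t$, and $w_0^*=0$. For any other matrix $V$ we use $v_t$, $W$, $w_t$ in the same way. The norm $\|\cdot\|$ of a vector or matrix is its largest entry in absolute value.

\subsubsection*{The schedule}

At each date $t=0,\dots,T$, the meters of a set $S_t$ of individuals are read: we observe $w^*_{tj}$ for $j\in S_t$. These sets are non-random. Everybody is read at dates $0$ and $T$. If $\tau<\tau'$ are consecutive readings of $j$, then $\{\tau+1,\dots,\tau'\}$ is a \emph{reading interval} of $j$, and the sum of column $j$ over it is an \emph{aggregate}. Let $\Pi_S$ set the coordinates outside $S$ to zero, and let $\Pi_t=\Pi_{S_t}$.

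\begin{definition}[Regular schedule]
A schedule is \emph{regular}, with parameters $\ell$ and $\alpha>0$, if
\begin{itemize}
\item[(R1)] each individual is read at least once in any $\ell$ consecutive dates;
\item[(R2)] $\|\Pi_tx\|\ge\alpha\|x\|$ for all $x\in\cS$ and all $t$.
\end{itemize}
\end{definition}

The main example is the \textbf{periodic schedule}. Each individual has a phase, and is read at the intermediate dates congruent to this phase modulo $\ell$. It is regular when every phase contains $k$ individuals whose coordinates are linearly independent on $\cS$.

Some condition like (R2) is needed. If $x\in\cS$ vanishes on $S_t$, moving a multiple of $x$ from $v^*_{t+1}$ to $v^*_t$ changes no aggregate. All schedules below are regular.

\subsubsection*{The time series}

\begin{definition}[Width]
For a matrix $Y$, let $\Lambda(Y)=\inf\{\|Y-Y'\|:\rank Y'<k\}$. The \emph{width} of the data is $\Lambda=\Lambda(W^*)$.
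\end{definition}

A large width means that no two distinct mixtures of the factors keep nearly the same cumulative value throughout the horizon. Note that $\Lambda\le T$.

\begin{definition}[Recurrence]
A Borel set $A$ is \emph{$\theta$-recurrent} if $\Prob(v^*_t\in A\mid v^*_1,\dots,v^*_{t-1})\ge\theta$ almost surely, for every $t$. It is \emph{recurrent} if this holds for some $\theta>0$.
\end{definition}

\begin{definition}[Intermittence]
The data are \emph{$(\theta,\kappa)$-intermittent} if there is a set $J$ of $k$ individuals such that $\|x\|\le\kappa\|\Pi_Jx\|$ on $\cS$, and $\{x:x_j=0\}$ is $\theta$-recurrent for each $j\in J$.
\end{definition}

These definitions require neither stationarity nor independence. The set $J$ is unknown, and so are the positions of the zeros. In the model of \cite{mei_side}, the row factors are $(f_r(x_t))_+$, where $x_t$ is the side information. If the column factor is separable, as in the uniqueness theorem of that article, the data are intermittent as soon as each component of $f_r(x_t)$ is nonpositive with conditional probability at least $\theta$.

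\subsubsection*{Conventions}

The letter $P$ denotes a universal polynomial in $k,\ell,1/\alpha$, which may change from line to line. We write $a\lesssim b$ or $a=O(b)$ for a bound by $Pb$. A hypothesis $a\ll b$ means $a\le b/P$ for a large enough $P$. In particular, these constants do not depend on $n$ or $T$. Two subspaces have \emph{gap} at most $\varepsilon$ if every $x$ in either of them is within $\varepsilon\|x\|$ of the other. Failure probabilities $\delta$ lie in $(0,1)$.

\subsection{Prior works}

Table~\ref{tab} places our results according to the constraint and the observations.

\begin{table}[ht]
\centering\small
\caption{Identifiability by constraint and by type of observation ($k\ge2$).}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Constraint}&\textbf{Complete data}&\textbf{Regular schedule}\\
\midrule
Rank $k$&matrix observed&fails if periodic (Proposition~\ref{pr:fail})\\
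Rank $k$, nonnegative entries&matrix observed&intermittent, wide data (Theorem~\ref{th:matrix})\\
Nonnegative factors&\cite{donoho,laurberg,huang,krone}&reduced to complete data (Theorem~\ref{th:factors})\\
\bottomrule
\end{tabular}
\end{table}

Recovery from aggregates amounts to completing $W^*$. Guarantees for low-rank completion use random masks \cite{candes}, a spectral gap \cite{bhoj}, or algebraic completability \cite{kiraly}. For a periodic schedule the observation graph is disconnected once the last date is removed, and these conditions fail. The closest theoretical work on our measurement operator is that of Kong, Liu and Wu \cite{kong}, who analyze nuclear norm minimization for asynchronous prices through restricted isometry estimates. Tensor methods \cite{prema,grate} use several aggregated views or granular examples.

The uniqueness of NMF from complete data has been studied through separability and boundary closeness \cite{donoho,laurberg}, scattering \cite{huang} and rigidity \cite{krone}. De Castro and Mencarelli \cite{decastro} treat partial observations arising in forecasting. We know of no earlier result in which nonnegativity identifies a matrix from temporal aggregates that leave the low-rank problem ambiguous.

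Several ideas are borrowed. That zeros of a nonnegative signal can replace measurements is familiar from compressed sensing \cite{tanner}. Lemma~\ref{le:space} is a form of the maximal volume principle \cite{goreinov,pan}. The accuracy of loadings estimated from cumulated factors is known in econometrics \cite{bai}. Section~\ref{sec:noise} uses the covariance estimator of Hayashi and Yoshida \cite{hy}. The main new tool is Lemma~\ref{le:window}.

\section{Identifiability from temporal aggregates}\label{sec:id}

\subsection{The rank constraint is not sufficient}

\begin{proposition}\label{pr:fail}
Let the schedule be regular and periodic, with $\ell\ge2$ and $T\ge3$, and let $V^*$ have rank $k\ge2$. A continuum of rank-$k$ matrices have the same aggregates as $V^*$. They can be taken nonnegative if the columns of $V^*$ that contain a zero have rank less than $k$.
\end{proposition}

\begin{proof}
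Take a nonzero linear form $f$ on $\cS$ with $f(w^*_T)=0$, and a date $0<t_1<T$ with $f(w^*_{t_1})\ne0$. Let $\chi$ be the indicator of the intermediate dates congruent to $t_1$. For a nonzero $z\in\cS$ and small $\epsilon$, set
\[
w_t=(I+D)\big(w^*_t+\epsilon\chi(t)f(w^*_t)z\big),\qquad
Dx=-\frac{\epsilon f(x)}{1+\epsilon f(z)}\,\Pi_{t_1}z .
\]
This matrix has rank $k$. If $\chi(t)=1$, then $w_t-w^*_t=\epsilon f(w^*_t)(I-\Pi_{t_1})z$. Otherwise $w_t-w_t^*=Dw^*_t$, which is supported on $S_{t_1}$ and vanishes at dates $0$ and $T$. So all readings are preserved. Condition (R2), at an intermediate date next to $t_1$, gives $(I-\Pi_{t_1})z\neq0$. Distinct values of $\epsilon$ therefore give distinct matrices.

Under the last hypothesis, choose $z$ to vanish on the columns that contain a zero. These columns do not change, and the others stay positive for small $\epsilon$.
\end{proof}

\subsection{The row space and the local error}

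The first lemma extracts the row space from an approximation of a wide matrix.

\begin{lemma}\label{le:space}
Let $Y$ have rows in $\cS$ and $\Lambda(Y)>0$, and let $\|Y'-Y\|\le e\le\Lambda(Y)/(40k^2)$. There are $k$ independent rows of $Y'$ whose span has gap at most $40k^2e/\Lambda(Y)$ with $\cS$. For rational $Y'$, they can be found in polynomial time from $Y'$ and $k$.
\end{lemma}

\begin{proof}
Since $e<\Lambda(Y)$, the matrix $Y'$ has a nonsingular $k\times k$ submatrix $M=Y'_{IJ}$. Exchange at most one row and at most one column of $M$, as long as such an exchange at least doubles $|\det M|$. For rational input this stops after polynomially many steps.

By Cramer's rule, $B=Y'_{\cdot J}M^{-1}$ and $C=M^{-1}Y'_{I\cdot}$ then have norm at most $2$. Let $R=Y'-BMC$, which vanishes on the rows $I$ and the columns $J$. Exchanging row $m$ of $M$ for row $t$, and column $i$ for column $j$, multiplies the determinant by
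$\pm\big(B_{tm}C_{ij}+(M^{-1})_{im}R_{tj}\big)$.
Hence $\mu\|R\|\le6$, where $\mu=\|M^{-1}\|$.

Changing one entry of $M$ by $\pm1/\mu$ makes it singular. So $Y'$ is within $4/\mu+6/\mu$ of a matrix of rank less than $k$, and $\mu\le20/\Lambda(Y)$. If $x=a^TY'_{I\cdot}$, then $\|a\|_1\le k^2\mu\|x\|$. The linear map $x\mapsto a^TY_{I\cdot}\in\cS$ thus moves $x$ by at most $20k^2e\|x\|/\Lambda(Y)\le\|x\|/2$. It is an isomorphism onto $\cS$, and the bound on the gap follows.
\end{proof}

The second lemma describes the error of a fit whose row space is nearly right. We need it for two norms. Let $|\cdot|$ be either $\|\cdot\|$ or the root mean square norm on $\R^n$, and assume
\begin{equation}\label{eq:cover}
|\Pi_tx|\ge\alpha\|x\|\qquad\text{for all }x\in\cS\text{ and all }t.
\end{equation}
Until Section~\ref{sec:noise}, we only apply the first case, in which this is (R2).

A \emph{window} $H$ is a set of $L$ consecutive periods. For a matrix $Y$, let $\nu_j$ be the sum of the absolute values of the aggregates of column $j$, over its reading intervals contained in $H$. The \emph{mismatch} of $Y$ is $\nu_H(Y)=|(\nu_1,\dots,\nu_n)|$.

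\begin{lemma}\label{le:window}
Let $A_1,\dots,A_m$ be $\theta$-recurrent, let $L\le T$, and suppose that
\[
\eta:=\theta^{-1}\sqrt{\log(2mT/\delta)/L}\ll1 .
\]
With probability at least $1-\delta$, the following holds for every window $H$ of length $L$, every $\varepsilon\ge0$, and every $V$ whose rows in $H$ are within $\varepsilon$ of $\cS$. Put $\beta=\nu_H(V-V^*)+L\varepsilon$. There is $z\in\cS$ such that
\begin{enumerate}
\item[(i)] $\max_{t\in H}\|v_t-v^*_t\|\lesssim\|z\|+\beta$;
\item[(ii)] for each $i$ and each of the two signs, there are convex weights $\lambda_t$, supported on $\{t\in H:v^*_t\in A_i\}$, with
\[
\sum_t\lambda_t(v_t-v^*_t)=\pm z+O(\beta+\eta\|z\|).
\]
\end{enumerate}
\end{lemma}

In words, a wrong fit displaces every recurrent set in two opposite directions, by an amount comparable to its error.

\begin{proof}
Number the periods of $H$ as $1,\dots,L$, and write $\avg$ for the average over them. The hypothesis on $\eta$ implies $L\ge\ell$. Choose $y_t\in\cS$ within $\varepsilon$ of $v_t-v^*_t$. The sequence $(y_t)$ has mismatch at most $\beta$, and it suffices to prove (i) and (ii) for it. Set
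\[
x_0=0,\qquad x_t=y_1+\dots+y_t,\qquad e=\max_t\|x_t\|.
\]

A maximal minor of a basis of $\cS$ provides individuals $j_1,\dots,j_k$ and vectors $b_a\in\cS$ with $\|b_a\|\le1$, such that $x=\sum_ax_{j_a}b_a$ on $\cS$. By \eqref{eq:cover}, each form $\Pi_tx\mapsto x_{j_a}$ has norm at most $1/\alpha$. Extending these forms by the Hahn--Banach theorem gives non-random linear maps $\Phi_t:\R^n\to\cS$, equal to the identity on $\cS$, with $\|\Phi_tx\|\le(k/\alpha)|\Pi_tx|$.

\emph{Step 1: the error is close to a fixed space of dimension at most $k\ell$.}
For $0\le r<\ell$, let $B_r$ be the set of individuals whose first reading from date $0$ onwards is at date $r$. These sets partition the individuals. Put $h=\sum_r\Pi_{B_r}x_r$. For $j\in S_t$, the number $x_{tj}-h_j$ is a sum of aggregates inside $H$. Therefore
\begin{equation}\label{eq:h}
|\Pi_t(x_t-h)|\le\beta,\qquad x_t=\Phi_th+O(\beta)\qquad(0\le t\le L).
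\end{equation}
Taking differences,
\begin{equation}\label{eq:basis}
y_t=\sum_{r,a}x_{r,j_a}\,q^{r,a}_t+O(\beta),\qquad q^{r,a}_t=(\Phi_t-\Phi_{t-1})\Pi_{B_r}b_a .
\end{equation}
The vectors $q_t^{r,a}\in\cS$ are non-random and $O(1)$, and their coefficients are bounded by $e$.

\emph{Step 2: the error is present throughout the window.}
For $0\le t\le L-\ell$, let $D_t=\|y_{t+1}\|+\dots+\|y_{t+\ell}\|$. By (R1) and \eqref{eq:h},
\[
|x_t-h|\le\sum_{r=1}^\ell|\Pi_{t+r}(x_t-h)|\le\ell(\beta+D_t).
\]
For every date $t'$, it follows that $x_{t'}-x_t=\Phi_{t'}(h-x_t)+O(\beta)=O(\beta+D_t)$. Since $x_0=0$, we get $e\lesssim\beta+D_t$. Summing over disjoint blocks of length $\ell$ gives
\begin{equation}\label{eq:spread}
e\lesssim\beta+\avg\|y_t\|.
\end{equation}

\emph{Step 3: the good event.}
For a given $i$, set
\[
\rho_t=\frac{\mathbf 1\{v^*_t\in A_i\}}{\Prob(v^*_t\in A_i\mid\text{earlier rows})}\in[0,1/\theta].
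\]
The variables $\rho_t-1$ are martingale differences. Let $\psi_t$ be the constant $1$, or a coordinate $j_b$ of some $q_t^{r,a}$, or a product of two such coordinates. There are $O(1)$ such sequences per window. By Azuma's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\avg(\rho_t-1)\psi_t=O(\eta)
\end{equation}
for all these sequences, all $i$ and all windows. This event does not depend on $V$. On it, $1/2\le\avg\rho_t\le2$. So each $A_i$ is visited in $H$, and $\avg|\rho_t-1|\le3$.

\emph{Step 4: the weights.}
If $e\lesssim\beta$, take $z=0$ and any weights with the required support. Otherwise $\beta\ll e$. By \eqref{eq:spread}, some $j\in\{j_1,\dots,j_k\}$ then satisfies $e^2\lesssim\avg y_{tj}^2$. Define
\[
z=\avg\frac{y_{tj}}{2e}\,y_t,\qquad
\omega^\pm_t=\rho_t\Big(1\pm\frac{y_{tj}}{2e}\Big).
\]
As $\|y_t\|\le2e$, the numbers $\omega_t^\pm$ are nonnegative, and $e\lesssim z_j\le\|z\|\le2e$. This proves (i).

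By \eqref{eq:basis} and \eqref{eq:azuma}, replacing $\rho_t$ by $1$ in $\avg\rho_ty_t$ or in $\avg\rho_ty_{tj}y_t/(2e)$ changes these vectors by $O(\eta e+\beta)$. Moreover $\avg y_t=x_L/L=O(\eta e)$. Hence
\[
\avg\omega^\pm_t=1+O(\eta+\beta/e),\qquad
\avg\omega^\pm_ty_t=\pm z+O(\eta e+\beta).
\]
Normalizing $\omega^\pm$ proves (ii).
\end{proof}

\begin{corollary}\label{co:local}
Let the data be $(\theta,\kappa)$-intermittent, and let
\begin{equation}\label{eq:L}
L=\lceil P\kappa^2\theta^{-2}\log(2T/\delta)\rceil\le T .
\end{equation}
With probability at least $1-\delta$, on every window $H$ of length $L$, every $V$ with rows within $\varepsilon$ of $\cS$ and entries at least $-\varepsilon$ satisfies
\[
\max_{t\in H}\|v_t-v^*_t\|\lesssim\kappa\big(\nu_H(V-V^*)+L\varepsilon\big).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{le:window} to the sets $\{x_j=0\}$, $j\in J$. When $v^*_{tj}=0$, we have $v_{tj}-v^*_{tj}\ge-\varepsilon$. The two signs in (ii) give $|z_j|\lesssim\beta+\eta\|z\|$ for all $j\in J$, so $\|z\|\lesssim\kappa(\beta+\eta\|z\|)$. The choice of $L$ ensures $\kappa\eta\ll1$. Thus $\|z\|\lesssim\kappa\beta$, and (i) concludes.
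\end{proof}

\subsection{Identifiability of the matrix}

We allow arbitrary bounded errors in the meter indices. Suppose that we know numbers $c_{tj}$ with $|c_{tj}-w^*_{tj}|\le s$ for $j\in S_t$, where $0\le s\le1$. The data polytope is
\[
\cP=\{V\ge0:\ |w_{tj}-c_{tj}|\le s\text{ for all }t\text{ and }j\in S_t\}.
\]

\begin{theo}\label{th:matrix}
Let the schedule be regular and the data $(\theta,\kappa)$-intermittent. Put $Q=P\kappa^3\theta^{-2}\log(2T/\delta)$. With probability at least $1-\delta$, if $\Lambda\ge Q$, then every $V\in\cP$ of rank at most $k$ satisfies
\[
\|V-V^*\|\le Qs .
\]
In particular, $V^*$ is then the only nonnegative matrix of rank at most $k$ with its aggregates.
\end{theo}

\begin{proof}
Let $V\in\cP$ and $e=\|W-W^*\|$. The columns of $W$ are nondecreasing, and are within $2s$ of those of $W^*$ at the readings. By (R1),
\begin{equation}\label{eq:sandwich}
e\le\ell+2s,\qquad\|V\|\le\ell+4s,\qquad
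\tfrac12\|V-V^*\|\le e\le2s+\ell\|V-V^*\| .
\end{equation}
Take $L$ as in \eqref{eq:L}. We may assume $L\le T$, since otherwise $\Lambda<Q$. The mismatch of $V-V^*$ on a window is at most $4Ls$. On the event of Corollary~\ref{co:local}, every $V\in\cP$ therefore satisfies
\begin{equation}\label{eq:contract}
\|W-W^*\|\lesssim\kappa L\big(s+\max_t\dist(v_t,\cS)\big).
\end{equation}
Suppose that $\rank V\le k$. By \eqref{eq:sandwich}, Lemma~\ref{le:space} applies to $W^*$ and $W$, and the span that it gives is the row space of $V$. So $\dist(v_t,\cS)\lesssim e/\Lambda$, and $e\lesssim\kappa L(s+e/\Lambda)$. Since $\kappa L\ll\Lambda$, we obtain $e\lesssim\kappa Ls$.
\end{proof}

\begin{rem}
Proposition~\ref{pr:fail} shows that, for uniqueness under periodic readings with $k\ge2$, zeros in $k$ independent columns are necessary. When the theorem applies, the number of measurements can be smaller than the dimension $k(T+n-k)$ of the set of rank-$k$ matrices. Indeed, $k$ readings per intermediate date give $k(T-1)+n$ aggregates, which is $(k-1)(n-k)$ fewer.
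\end{rem}

\subsubsection*{Example of data with a large width}

The next result shows that a polynomial horizon, independent of $n$, is enough for independent rows. Their laws may vary with the season.

\begin{proposition}\label{pr:width}
Suppose that the rows are independent, and that the covariance matrix of some $k$ fixed coordinates is at least $\gamma^2I$ in every period. For $R\ge1$, we have $\Lambda\ge R$ with probability at least $1-\delta$ as soon as $T\ge Ck^6(R/\gamma)^2\log(2/\delta)$, where $C$ is absolute.
\end{proposition}

\begin{proof}
Sum these coordinates over $k$ disjoint blocks of $B$ periods, to get a $k\times k$ matrix $M$ with independent rows. Put $R'=2k^{3/2}R$. Condition on all rows but one, and apply the Berry--Esseen inequality in a unit direction orthogonal to them. The remaining row is within Euclidean distance $R'$ of their span with probability at most $C'(R'+\sqrt k)/(\gamma\sqrt B)$. This is at most $1/(2k)$ for some $B$ of order $k^5(R/\gamma)^2$.

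So, with probability at least $1/2$, all columns of $M^{-1}$ have Euclidean norm at most $1/R'$. Then $\Lambda(M)\ge\sigma_{\min}(M)/k\ge2R$. The rows of $M$ are restrictions of differences of the $w^*_t$, whence $\Lambda\ge R$. Repeat on $\lceil\log_2(1/\delta)\rceil$ disjoint groups of blocks.
\end{proof}

\subsection{Identifiability of the factorization}

We now constrain the factors to be nonnegative, and drop all assumptions on zeros of $V^*$. Let $k\ge2$. A nonnegative $n\times k$ matrix is \emph{normalized} if each of its columns has norm $1$. Write $d(G',G)$ for the minimum of $\|G'-G\|$ over the permutations of the columns of $G'$.

Fix a normalized $G$ whose columns span $\cS$. A set $K\subseteq\cone(G)$ has a \emph{unique NMF} if every normalized $G'$ with $K\subseteq\cone(G')$ satisfies $d(G',G)=0$. This is the usual notion for complete data. Following \cite{krone}, a factorization $U_0G^T$ is \emph{infinitesimally rigid} if only diagonal matrices $E$ satisfy
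\begin{equation}\label{eq:rigid}
U_0E\ge0\text{ on the zeros of }U_0,\qquad GE^T\le0\text{ on the zeros of }G .
\end{equation}

Consider an infinite sequence of rows, under the following hypothesis.
\begin{itemize}
\item[(H)] The rows lie in a compact set $K\subseteq\cone(G)\cap[0,1]^n$, every nonempty relatively open subset of $K$ is recurrent, and $\Lambda/\log T\to\infty$ in probability.
\end{itemize}
By Proposition~\ref{pr:width}, (H) holds for i.i.d.\ rows with support $K$ and covariance of rank $k$.

For each $T$, take any regular schedule, with $\ell$ and $\alpha$ fixed. An \emph{exact fit} is a pair $U'\ge0$, $G'$ normalized, such that $U'G'^T$ has the aggregates of $V^*$. Without side information, these are the global minimizers of the problem posed in \cite{mei_agg,mei_side}. Let $\mathcal E_T$ be the supremum of $\|U'G'^T-V^*\|+d(G',G)$ over the exact fits.

\begin{theo}\label{th:factors}
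Assume (H) and $k\ge2$.
\begin{enumerate}
\item[(a)] $\mathcal E_T\to0$ in probability if and only if $K$ has a unique NMF.
\item[(b)] Let $U_0G^T$ be an infinitesimally rigid nonnegative factorization of rank $k$ whose rows have a unique NMF. Suppose that for every row $u_i$ of $U_0$ and every $r>0$, the set
\[
A_i(r)=\{Gu:\ u\ge0,\ \|u-u_i\|\le r,\ u\text{ has the same zeros as }u_i\}
\]
is recurrent. Then $\Prob(\mathcal E_T=0)\to1$.
\end{enumerate}
\end{theo}

\begin{proof}
\emph{A reduction to complete data.}
Let $f_1,\dots,f_k$ be the coordinates on $\cS$ in the basis $G$. Consider convex $\theta$-recurrent sets $A_1,\dots,A_m\subseteq\cone(G)$, such that each $f_l$ is at most $\zeta$ on one of them. Let $\omega(\epsilon)$ be the supremum of $d(G',G)$ over the normalized $G'$ such that each $A_i$ has a point within $\epsilon$ of $\cone(G')$.

Fix $\eta\ll1$, and apply Lemma~\ref{le:window} with $\delta=1/T$ and $L=\lceil(\theta\eta)^{-2}\log(2mT^2)\rceil$. With probability tending to $1$, its conclusion holds and $\Lambda\ge L/\eta$. Take an exact fit $V=U'G'^T$, and let $e=\|W-W^*\|\le\ell$. By Lemma~\ref{le:space}, the rows of $V$ are within $O(e/\Lambda)$ of $\cS$, so $\beta\lesssim\eta e$. Use a window containing the largest entry of $V-V^*$ in absolute value. Then (i), (ii) and \eqref{eq:sandwich} give $e\lesssim\|z\|\lesssim e$.

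By (ii) and convexity, there are $a_i^\pm\in A_i$ such that $a_i^\pm\pm z$ is within $\epsilon=P\eta e$ of a convex combination of rows of $V$. The point $(a_i^++a_i^-)/2\in A_i$ is thus within $\epsilon$ of $\cone(G')$, and $d(G',G)\le\omega(\epsilon)$.

The entries of $U'$ are at most $\|V\|\le\ell$. So $a_i^\pm\pm z$ is also within $\epsilon+k\ell\omega(\epsilon)$ of $\cone(G)$. Applying $f_l$, for a set $A_i$ on which $f_l\le\zeta$, bounds both $f_l(z)$ and $-f_l(z)$. We conclude that
\begin{equation}\label{eq:transfer}
d(G',G)\le\omega(P\eta e),\qquad e\le C\big(\zeta+\eta e+\omega(P\eta e)\big),
\end{equation}
where $C$ depends only on $G,\ell,\alpha$.

We also use the following fact: if a compact set has a unique NMF, each $f_l$ vanishes somewhere on it. Otherwise we could add a small multiple of column $l$ of $G$ to another column, and the new cone would still contain the set.

\emph{Proof of (a).}
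A second NMF of $K$ gives an exact fit for every $T$, so uniqueness is necessary. Conversely, assume uniqueness and fix $\zeta>0$. Normalized matrices form a compact set, and bounded points of their cones have bounded coefficients. Hence there is $r>0$ such that $d(G',G)\le\zeta$ whenever all of $K$ is within $3r$ of $\cone(G')$.

Take a finite $r$-net of $K$ containing a zero of each $f_l$. Let the $A_i$ be the balls of radius $r$ around its points, intersected with $\cone(G)$. If $r$ is small enough, these sets meet the requirements above, and $\omega(r)\le\zeta$. For small $\eta$, \eqref{eq:transfer} gives $d(G',G)\le\zeta$ and $e\le3C\zeta$. As $\zeta$ is arbitrary, (a) follows.

\emph{Proof of (b).}
Use the sets $A_i(r)$, for which $\zeta=0$. It suffices to find $r$ and $\Gamma$ such that $\omega(\epsilon)\le\Gamma\epsilon$ for all $\epsilon\ge0$. Indeed, for small $\eta$, \eqref{eq:transfer} then forces $e=0$ and $d(G',G)=0$.

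Suppose that there are no such $r$ and $\Gamma$. Along a sequence we then have matrices $U\to U_0$ with the zeros of $U_0$, matrices $U''\ge0$, and normalized $G'$, with
\[
\|U''G'^T-UG^T\|\le\epsilon,\qquad d(G',G)>0,\qquad \epsilon/d(G',G)\to0 .
\]
In this paragraph, constants may depend on $U_0$ and $G$. By compactness and uniqueness, after permuting columns, $G'\to G$ and $U''\to U_0$. The matrix $R=U^\dagger U''$ tends to $I$, and
\[
G'=GR^{-T}+O(\epsilon),\qquad U''=UR+O(\epsilon).
\]
Write $R=(I+E)D$, where $D$ is positive diagonal and $E\to0$ has zero diagonal. The normalization of $G'$ gives $D=I+O(\|E\|+\epsilon)$. Thus $d(G',G)=O(\|E\|+\epsilon)$, so $E\ne0$ and $\epsilon=o(\|E\|)$. Since $U''$ and $G'$ are nonnegative, any limit point of $E/\|E\|$ satisfies \eqref{eq:rigid}. It is nonzero with zero diagonal, which contradicts rigidity.
\end{proof}

\section{A polynomial-time algorithm}\label{sec:algo}

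The algorithms of \cite{mei_agg,mei_side} alternate between a matrix in the data polytope and a low-rank model. Algorithm~\ref{algo} keeps this structure, but estimates the row space from the \emph{cumulative} matrix. This makes the error decrease geometrically from any starting point. It does not need to know $\alpha$, $\theta$, $\kappa$ or $J$.

\begin{algorithm}[ht]
\caption{Alternating linear programming with cumulative updates}\label{algo}
\begin{algorithmic}
\REQUIRE The polytope $\cP$ (with rational data), the rank $k$, a precision $b\in\mathbb N$.
\STATE Choose any $V\in\cP$ by linear programming.
\FOR{$b+2+\lceil\log_2(3\ell)\rceil$ iterations}
\STATE Round the cumulative matrix $W$ to within $2^{-b-2}$.
\STATE Let $\widehat\cS$ be the span of the $k$ rounded rows selected in Lemma~\ref{le:space}.
\STATE Let $V$ minimize $\max_t\dist(v_t,\widehat\cS)$ over $\cP$.
\ENDFOR
\RETURN $V$
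\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:algo}
Under the hypotheses of Theorem~\ref{th:matrix}, with probability at least $1-\delta$, if $\Lambda\ge Q$, then Algorithm~\ref{algo} returns a matrix with $\|V-V^*\|\le2^{-b}+Qs$. Its running time is polynomial in $b$ and the size of the input.
\end{theo}

\begin{proof}
Let $e_i=\|W-W^*\|$ after $i$ iterations. By \eqref{eq:sandwich}, $e_i\le3\ell$. By Lemma~\ref{le:space}, the next subspace $\widehat\cS$ has gap $\varepsilon\lesssim(e_i+2^{-b-2})/\Lambda$ with $\cS$.

Since $V^*\in\cP$, the minimum in the last step is at most $\varepsilon$. The new rows have norm $O(1)$, so they are within $O(\varepsilon)$ of $\cS$. Inequality \eqref{eq:contract}, which needs no rank constraint, gives
\[
e_{i+1}\le\tfrac12\big(e_i+2^{-b-2}\big)+O(\kappa Ls).
\]
At the end, $e_i\le2^{-b-1}+O(\kappa Ls)$, and $\|V-V^*\|\le2e_i$.

Distances are in the maximum norm, so each minimization is a linear program. The rounding keeps the size of its coefficients polynomial.
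\end{proof}

\section{Noisy aggregates}\label{sec:noise}

Real time series are only approximately of low rank. In this section, we observe the aggregates of $V^*+\Xi$, where $\Xi$ is independent of $V^*$ and has i.i.d.\ $N(0,\sigma^2)$ entries, with $0<\sigma\le1$. We assume:
\begin{itemize}
\item[(N1)] the rows of $V^*$ are i.i.d., with covariance $\Sigma$ such that $\Lambda(\Sigma)\ge\gamma>0$;
\item[(N2)] the schedule satisfies (R1), and \eqref{eq:cover} holds for the root mean square norm.
\end{itemize}
Condition (N2) asks that a fixed fraction of the meters be read at each date. The estimators may use $k$, $\sigma$ and the parameters in the hypotheses.

\begin{theo}\label{th:noise}
Assume (N1) and (N2).
\begin{enumerate}
\item[(a)] If the data are $(\theta,\kappa)$-intermittent, a polynomial-time estimator satisfies
\[
\E\|\widehat V-V^*\|^2\le Q_1\Big(\frac1T+\frac{\sigma^2}n\Big).
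\]
\item[(b)] Without intermittence, a polynomial-time estimator satisfies
\[
\frac1{nT}\E\|\widehat V-V^*\|_F^2\le Q_2\Big(\frac1{\sqrt T}+\frac\sigma{\sqrt n}\Big).
\]
\item[(c)] Let the schedule be periodic, with $\ell\ge2$ phases of equal size, and let $T\ge4\ell\sqrt n/\sigma$. There is a law of the rows with $k=1$, $\alpha=\ell^{-1/2}$ and $\gamma$ an absolute constant, under which every estimator has
\[
\frac1{nT}\E\|\widehat V-V^*\|_F^2\ge\frac{c\,\sigma}{\ell\sqrt n}.
\]
\end{enumerate}
Here $c>0$ is absolute, $Q_2$ is a polynomial in $k,\ell,1/\alpha,1/\gamma,\log(2nT)$, and $Q_1$ is a polynomial in these quantities and $\kappa,1/\theta$.
\end{theo}

For $\sigma$ of order one, (a) has the usual dependence on $T$ and $n$ of low-rank denoising with complete data, up to logarithms. For $T\ge n/\sigma^2$, (b) and (c) match in $n$ and $\sigma$, up to logarithms.

\begin{proof}
Here $\lesssim$ and $O(\cdot)$ hide polynomials of the kind allowed in the statement. We clip the estimators to $[0,1]$. We may then discard events of probability $O(1/T)$, and assume that $T$ exceeds any fixed such polynomial. In particular, we assume $\|\Xi\|\lesssim\sigma$ in the next two steps.

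On a given stretch of periods, let $\cA Y$ be the list of aggregates of $Y$ over the reading intervals contained in that stretch. We give matrices and lists of aggregates the Euclidean inner product divided by $n$, with norm $|\cdot|_2$. On a window, $\nu_H(Y)\le\sqrt L\,|\cA Y|_2$.

\emph{Estimation of the row space.}
Take a stretch of $T'\ge T/3$ periods. Let $b_{Ij}$ be the observed aggregates inside it, and let $\widehat m_j=\sum_Ib_{Ij}/\sum_I|I|$. Following \cite{hy}, set
\[
\widehat\Sigma_{jj'}=\frac1{T'}\sum_{I\cap I'\ne\emptyset}(b_{Ij}-|I|\widehat m_j)(b_{I'j'}-|I'|\widehat m_{j'})-\sigma^2\mathbf 1\{j=j'\},
\]
where $I$ and $I'$ are reading intervals of $j$ and $j'$.

Replacing $\widehat m$ by the true mean changes each entry by $O(T^{-1/2})$. After this replacement, the expectation is $\Sigma_{jj'}+O(1/T)$, because the lengths $|I\cap I'|$ add up to $T'-O(\ell)$. Index each term by the first period of $I\cap I'$. The terms are sub-exponential, and are independent within each residue class modulo $2\ell$. Bernstein's inequality and a union bound give $\|\widehat\Sigma-\Sigma\|\lesssim T^{-1/2}$.

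Lemma~\ref{le:space} now yields a subspace $\widehat\cS$ whose gap with $\cS$ is at most a known number $\varepsilon$, with $T^{-1/2}\le\varepsilon\lesssim T^{-1/2}$. Put $\tau=\varepsilon+\sigma/\sqrt n$.

\emph{Proof of (a).}
Cover the horizon by windows of length \eqref{eq:L}, with $\delta=1/T$. On each window, let $\widehat V$ minimize $|\cA V-\cA(V^*+\Xi)|_2$ among the matrices with rows in $\widehat\cS$ and entries at least $-\varepsilon$. This is a convex quadratic program. It has a feasible point $\widetilde V$ with $\|\widetilde V-V^*\|\le\varepsilon$. Let $\Delta=\widehat V-\widetilde V$ and $d=\|\Delta\|$. By optimality,
\[
|\cA\Delta|_2^2\le2\langle\cA(V^*-\widetilde V),\cA\Delta\rangle+2\langle\cA\Xi,\cA\Delta\rangle .
\]
The first term on the right is $O(\varepsilon d)$. Up to an entrywise error $\varepsilon d$, the matrix $\Delta$ is a combination, with coefficients $O(d)$, of the $kL$ fixed matrices having one row equal to some $b_a$ and the other rows zero. Here $b_a$ is the basis used in Lemma~\ref{le:window}. For each of these matrices $Y$, the variable $\langle\cA\Xi,\cA Y\rangle$ is centered Gaussian, with variance at most $\ell\sigma^2/n$.

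A union bound gives $|\cA\Delta|_2^2\lesssim\tau d$ on all windows. By Corollary~\ref{co:local}, $d\lesssim\varepsilon+\sqrt{\tau d}$. Hence $d\lesssim\tau$, which proves (a).

\emph{Proof of (b).}
We treat each half of the horizon separately, and condition on a subspace $\widehat\cS$ of gap at most $\varepsilon$, estimated on the other half. Let $B$ be the restriction of $\cA$ to matrices with rows in $\widehat\cS$. Let $s_i^2$ be the eigenvalues of $B^*B$, with $s_i\ge0$. We claim that
\begin{equation}\label{eq:count}
\#\{i:s_i\le r\}\lesssim Tr\qquad(r\ge\tau).
\end{equation}

For $\ell\le L\le T/3$, cover the half by $O(T/L)$ windows of length $L$, each period being covered at most twice. Suppose that $Y$ has rows in $\cS$ and vanishes on the first $\ell$ periods of each window. These are $O(T/L)$ linear conditions. Then $h=0$ in \eqref{eq:h}, so $\|y_t\|\lesssim\nu_H(Y)$ on each window. Summing the squares gives $|Y|_2\lesssim L|\cA Y|_2$.

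By (N2), the two norms are equivalent on $\cS$. Projecting the rows orthogonally on $\widehat\cS$ therefore changes $Y$ and $\cA Y$ by $O(\varepsilon)|Y|_2$. Taking $L$ to be a small multiple of $1/r$ proves \eqref{eq:count}. If this $L$ is less than $\ell$, the claim is trivial. A dyadic decomposition now gives
\begin{equation}\label{eq:trace}
\sum_i\frac{\tau^2}{s_i^2+\tau^2}\lesssim T\tau .
\end{equation}

Let $X$ be $V^*$ minus its average row on this half, and let $\widetilde X$ be its row-wise orthogonal projection on $\widehat\cS$. Both are centered, with covariance operator at most the identity. With $\widehat m$ computed on this half, the centered aggregates $b'=(b_{Ij}-|I|\widehat m_j)$ satisfy
\[
b'=B\widetilde X+\xi+\xi'.
\]
Here $\xi$ is $\cA(X-\widetilde X)$ plus the aggregates of the centered noise. It has mean zero and covariance operator $O(\tau^2)$. The term $\xi'$ comes from the incomplete intervals at both ends. Its entries are $O(1/T)$, so $|\xi'|_2^2\lesssim1/T$.

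The ridge estimator $\widehat X=(B^*B+\tau^2)^{-1}B^*b'$ therefore satisfies
\[
\E|\widehat X-\widetilde X|_2^2\lesssim\sum_i\frac{\tau^4+\tau^2s_i^2}{(s_i^2+\tau^2)^2}+\frac1{T\tau^2}\lesssim T\tau,
\]
by \eqref{eq:trace}. Add $\widehat m$ to each row of $\widehat X$. The errors due to $\widehat m$ and to $X-\widetilde X$ have mean square $O(1/T)$ per entry, and (b) follows.

\emph{Proof of (c).}
Let $v^*_{tj}=u_t$ for all $j$. The $u_t$ are i.i.d., with density $4\sin^2(2\pi u)$ on $[1/2,1]$, whose Fisher information $I_0$ is finite. We use the van Trees inequality \cite{gill}: if the Fisher information of the data along a unit vector $p\in\R^T$ is at most $1$, then every estimator has $\E(p^T(\widehat u-u))^2\ge1/(1+I_0)$.

Let $q=\lceil\sqrt n/\sigma\rceil$, and let $t_0$ be a nonnegative multiple of $2q\ell$ with $t_0+2q\ell\le T$. Define $x_t=\min(i,2q-i)/q$ at the dates $t=t_0+i\ell$, $0\le i\le2q$, and $x_t=0$ elsewhere. The vector $y_t=x_t-x_{t-1}$ has squared Euclidean norm at least $q$. Its aggregates vanish for all phases but one. For that phase, $2q$ of them equal $\pm1/q$ and the others vanish. The Fisher information along the unit vector proportional to $y$ is thus at most
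\[
\frac n\ell\cdot\frac{2q}{q^2\,\ell\sigma^2}\cdot\frac1q\le1 .
\]
The $\lfloor T/(2q\ell)\rfloor\ge T/(4q\ell)$ choices of $t_0$ give orthogonal vectors. Apply the inequality to the row averages $\widehat u$ of $\widehat V$, sum over $t_0$, and use $q\le2\sqrt n/\sigma$.
\end{proof}

\section{Conclusion}

Under regular periodic readings, a rank constraint with $k\ge2$ does not identify a matrix of time series. For intermittent data of large width, nonnegativity does, under any fixed regular schedule, and the matrix can be computed in polynomial time. Under hypothesis (H), aggregation does not change the asymptotic identifiability of NMF. For i.i.d.\ rows with Gaussian noise, under (N1) and (N2), intermittence turns the term $\sigma/\sqrt n$ of the squared error into $\sigma^2/n$.

We have not optimized the polynomial factors, and we do not prove that the HALS iterations of \cite{mei_side} reach an exact fit. Schedules with fewer than $k$ readings at most dates are not covered.

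\end{document}
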